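# TWICE DIFFERENTIABLE EXACT PENALTY FUNCTIONS WITHOUT SLACK VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

The minimization of $f(u)$, $u\in\mathbb R^n$, subject to $g(u)=0$, $h(u)\le 0$, is converted into the unconstrained minimization of a function $H(w)$ which also has $n$ variables. For data of class $C^{r+1}$, $2\le r<\infty$, the function is of class $C^r$, with or without strict complementarity. An explicit homeomorphism $u=\Phi(w)$ carries its stationary points and local minima onto the Kuhn–Tucker points and local minima of the problem.

The correspondence is proved for a large penalty parameter and small cut-off radii. It holds inside any compact set where the active gradients are independent at feasible points and the constraint violation has no infeasible stationary point. $H$ and $\Phi$ are computed from values and first derivatives of the data at a bounded number of points. The bound is exponential in the number of simultaneously weakly active constraints.

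## TABLE OF CONTENTS

1. Introduction
2. Conditions for a constrained local minimum
3. Lagrange multiplier functions
4. A change of variables
5. Inequality constraints without slack variables
6. Examples and numerical considerations
7. References

## 1. INTRODUCTION.

This paper is concerned with smooth exact penalty functions for inequality constraints. A vector $u^*\in\mathbb R^n$ is sought which minimizes $f(u)$ among the solutions of $g(u)=0$, $h(u)\le0$, where

$$g=(g^1,\dots,g^m)^T,\qquad h=(h^1,\dots,h^p)^T .$$

For equality constraints, Mårtensson [1] and Fletcher [2] replaced the multipliers by a least squares estimate $\mu(u)$, and showed that

$$f(u)+\mu^T(u)g(u)+c\,|g(u)|^2$$

has a minimum at a regular solution for a finite value of $c$. This function has only $n$ variables, and it is only one derivative less smooth than the data. Second-order methods can therefore be applied to it [3]. The two usual extensions to inequalities each give up one of these properties.

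The first adds variables. In [1] every inequality receives a squared slack variable, so that there are $n+p$ variables. Theorems 7 and 8 of [1] show that the Hessian is then positive semidefinite at a local minimum, and positive definite under the second-order sufficient conditions and strict complementarity. With squared slacks, points whose multipliers have the wrong sign also become stationary [4]. Exact augmented Lagrangians [5] add the multipliers as variables instead.

The second keeps $n$ variables and gives up smoothness. Fletcher's function [6] has discontinuous first derivatives. The functions of Glad and Polak [7], Di Pillo and Grippo [8] and Lucidi [9], see also [10], are continuously differentiable, but their second derivatives jump across certain hypersurfaces. One of these passes through every solution that has a *weakly active* constraint, that is, an active inequality with zero multiplier. Estrin et al. [11] avoid the jumps by retaining bounds as explicit constraints, and they assume strict complementarity.

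The function studied here keeps both properties. It has the form

$$H(w)=\tilde E(\Phi(w)),\qquad w\in\mathbb R^n .$$

Here $\tilde E$ is a function of the second kind, rounded off so that it is smooth except at Kuhn–Tucker points with weakly active constraints. The map $\Phi$ is a homeomorphism which is singular exactly at those points, and which removes the remaining jumps.

The assumptions are listed in section 2. Besides smoothness they require, on a compact set, independent active gradients at feasible points and the absence of infeasible stationary points of the violation. Both hold near any solution considered in [1]. The function $\tilde E$ is treated in section 3, and a single factor of $\Phi$ in section 4.

The main result is theorem 6 in section 5. For suitable parameter values it gives the conclusions of Theorems 7 and 8 of [1] with $n$ variables in place of $n+p$. In addition, stationary points correspond one-to-one to Kuhn–Tucker points, and local minima correspond one-to-one without second-order conditions or strict complementarity. $H$ is also jointly smooth in any parameters of the problem, so its derivatives remain bounded when the active set changes.

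The price is that the solution is $\Phi(w^*)$ and not $w^*$, and that evaluation becomes more expensive near weakly active solutions (theorem 7). Section 6 shows that the change of variables cannot be omitted from a jointly smooth function which preserves the optimal value.

The closest earlier work is [1] and [7]–[10]. Theorems 1 to 3 are variants of results in these papers, and are proved here because uniform constants are needed. Three other ideas are borrowed:

- A smoothing parameter is tied to a residual, as in smoothing Newton methods [12].
- A function is composed with an approximate projection, as in constraint dissolving [13].
- A map is made differentiable by a homeomorphism which is flat along its singular set, as in the "panel beating" of Ohmoto and Shiota [14].

The effect of a given parametrization on stationary points is studied in [15]. The new element is a finite formula for such a homeomorphism, for nonlinear constraints, which creates no false stationary points. We know of no earlier published penalty function with the properties of theorem 6.

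## 2. CONDITIONS FOR A CONSTRAINED LOCAL MINIMUM.

This section fixes the assumptions and recalls three known results.

The functions $f,g,h$ may depend on a parameter $a\in\mathbb R^{n'}$, which is usually left out of the notation. A single problem is the case $n'=0$. A subscript $u$ denotes differentiation with $a$ fixed, and gradients of scalar functions are columns. Let $N$ be the Jacobian of $(g,h)$ with respect to $u$, and let

$$v=(g,h_+)$$

be the constraint violation, where $h_+=\max(h,0)$ componentwise.

Let $K\subset\mathbb R^n$ and $P\subset\mathbb R^{n'}$ be compact, put $X=K\times P$, and fix an integer $r\ge2$. It is assumed throughout that

(A1) $f,g,h$ are of class $C^{r+1}$ on $\mathbb R^n\times\mathbb R^{n'}$;

(A2) at every feasible point of $X$, the gradients of the $g^i$ and of the active $h^j$ are linearly independent;

(A3) $N^Tv\ne0$ at every infeasible point of $X$.

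If the gradients are independent at one feasible point, then (A2) and (A3) hold when $K$ and $P$ are small balls about that point. Indeed, only constraints active at the centre can then be active or violated.

Put $L=f+\eta^Tg+\lambda^Th$. A *Kuhn–Tucker point* is a feasible point with multipliers such that $L_u=0$, $\lambda\ge0$ and $\lambda^jh^j=0$ for all $j$.

**Lemma 1** (First-order conditions [16])

A constrained local minimum in $X$ is a Kuhn–Tucker point, and its multipliers are unique.

**Lemma 2** (Second-order sufficient conditions [16])

Let $u^*$ be a Kuhn–Tucker point. Suppose that $y^TL_{uu}y>0$ for every $y\ne0$ which satisfies $g_uy=0$, $y^Th^j_u=0$ when $\lambda^j>0$, and $y^Th_u^j\le0$ when $h^j$ is weakly active. Then there is an $\epsilon>0$ such that

$$f(u)\ge f(u^*)+\epsilon|u-u^*|^2$$

for all feasible $u$ near $u^*$.

**Lemma 3** (Error bound [17])

There are a constant $C$ and a neighbourhood of the set of feasible points of $X$ with the following property. For each $(u,a)$ in the neighbourhood there is a $\bar u$, feasible for the same $a$, with $|\bar u-u|\le C|v(u,a)|$.

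The bound in [17] is local. A single constant is obtained by compactness.

## 3. LAGRANGE MULTIPLIER FUNCTIONS.

In this section $C$ denotes constants which are independent of the point of $X$ and of the penalty parameter $c\ge1$.

Let $\alpha(t)=t\exp(-1/t)$ for $t>0$ and $\alpha(t)=0$ otherwise, and put

$$\chi(t)=\frac{\alpha(t)}{\alpha(t)+\alpha(1-t)} .$$

Both functions are $C^\infty$ and nondecreasing. Moreover $0\le\alpha(t)\le t_+$, $\chi=0$ for $t\le0$, and $\chi=1$ for $t\ge1$.

Let $\kappa(u,a)\ge0$ be a $C^\infty$ function which vanishes exactly on $X$ and tends to infinity with $|(u,a)|$. Such a function exists for every compact set. For unit balls one may take $\kappa=\alpha(|u|^2-1)+\alpha(|a|^2-1)$. Following [7] and [9], define

$$\Delta=\operatorname{diag}(0,\dots,0,h^1,\dots,h^p),\qquad \nu=|g|^2+\sum_j\alpha(h^j)+\kappa ,$$

$$M=NN^T+\Delta^2+\nu I,\qquad \mu=\begin{bmatrix}\eta\\ \lambda\end{bmatrix}=-M^{-1}Nf_u .$$

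**Theorem 1**

The multiplier function has the following properties:

i) $M$ is positive definite everywhere, and $\mu$ is of class $C^r$;

ii) at a Kuhn–Tucker point in $X$, $\mu$ is the vector of Lagrange multipliers.

Proof: If $\nu>0$, then $M$ is positive definite. If $\nu=0$, the point is feasible and belongs to $X$. Then $\xi^TM\xi=0$ gives $\Delta\xi=0$ and $N^T\xi=0$, so $\xi=0$ by (A2). Smoothness follows from (A1).

At a Kuhn–Tucker point with multipliers $\mu^*$ we have $\nu=0$ and $\Delta\mu^*=0$. Hence $M\mu^*=NN^T\mu^*=-Nf_u$. ∎

From now on $\eta$ and $\lambda$ denote these functions. The usual continuously differentiable penalty function is

$$E=E_0+\frac1{2c}|s_+|^2,\qquad s=\lambda+ch,\qquad E_0=f+\eta^Tg+\frac c2|g|^2-\frac1{2c}|\lambda|^2 .$$

Put $y^j=\max(h^j,-\lambda^j/c)$, $e=(g,y)$ and $G=f_u+N^T\mu$. Since $s_+=\lambda+cy$,

$$E=f+\mu^Te+\frac c2|e|^2,\qquad E_u=G+cN^Te+\mu_u^Te. \tag{1}$$

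The number $y^j$ minimizes $\lambda^jz+cz^2/2$ over $z\ge h^j$. Consequently $E\le f$ at feasible points.

We also need the $C^r$ residual

$$R=|G|^2+\nu+\sum_j\left[(\lambda^jh^j)^2+\alpha(-\lambda^j)\right].$$

It vanishes exactly at the Kuhn–Tucker points in $X$, and these are the points of $X$ where $G=0$ and $e=0$. At such a point, $s^j=0$ if and only if $h^j$ is weakly active.

**Theorem 2**

For all sufficiently large $c$,

$$R+|G|+c|e|\le C|E_u|\qquad\text{on }X .$$

Proof: We have $|y^j-h^j_+|\le|\lambda^j|/c$ and $h_+^j\le|y^j|$. Thus, on $X$,

$$|e-v|\le C/c,\qquad |v|\le|e|\le C,\qquad \nu\le C|e| .$$

Each $y^j$ equals $h^j$ or $-\lambda^j/c$, and in both cases

$$-(h^j)^2\lambda^j=c(h^j)^2y^j-c(y^j)^3-\lambda^j(y^j)^2 .$$

The definition of $\mu$ gives $NG=-(\Delta^2+\nu I)\mu$. Multiplying $E_u$ by $N$ and substituting these relations, we get

$$|NE_u-cMe|\le C(1+c|e|)\,|e| .$$

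Since $M^{-1}$ is bounded on $X$, there is an $\epsilon_0>0$, independent of $c$, such that $c|e|\le C|E_u|$ when $|e|\le\epsilon_0$ and $c$ is large.

If $|e|>\epsilon_0$ and $c$ is large, then $|v|\ge\epsilon_0/2$. By (A3) and compactness, $|N^Tv|$ is bounded away from zero at such points. Also $|E_u-cN^Tv|\le C$ by (1). Hence $c|e|\le C|E_u|$ in this case too.

Now (1) gives $|G|\le C|E_u|$. Finally $|\lambda^jh^j|\le Cc|y^j|$ and $\alpha(-\lambda^j)\le c|y^j|$. Since $G$ and $\lambda^jh^j$ are bounded on $X$, it follows that $R\le C(|G|+c|e|)$. ∎

**Theorem 3**

The following holds for all sufficiently large $c$. Let $a\in P$, and let $u^*$ be a Kuhn–Tucker point in the interior of $K$. Then for every $u$ close enough to $u^*$ there is a feasible $\bar u$ with

$$|\bar u-u|\le C|e(u)|,\qquad f(\bar u)+\frac c4|e(u)|^2\le E(u).$$

Proof: Since $e(u^*)=0$, we may assume that $|e|$ is as small as we please. Put $\xi=-M^{-1}e$ and $u'=u+N^T\xi$. Then $|\xi|\le C|e|$ and

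$$NN^T\xi=-e-(\Delta^2+\nu I)\xi .$$

Taylor's formula and $\nu\le C|e|$ give $|g(u')|\le C|e|^2$ and

$$h^j(u')\le-(y^j-h^j)+(h^j)^2|\xi|+C|e|^2 .$$

Here $0\le y^j-h^j\le C$ and $(h^j)^2\le2(y^j-h^j)^2+2|e|^2$. For small $|e|$ we have $2(y^j-h^j)|\xi|\le1$, and therefore $h^j(u')\le C|e|^2$.

By lemma 3 there is a feasible $\bar u$ with $|\bar u-u'|\le C|e|^2$. Since $f_u^TN^T\xi=-\mu^TM\xi=\mu^Te$,

$$f(\bar u)\le f(u)+\mu^Te+C|e|^2 .$$

The theorem follows from (1) when $c\ge4C$. ∎

Next $E$ is rounded off away from the Kuhn–Tucker points. Let $q$ be the odd one of the numbers $r$ and $r+1$, so that $q\ge3$. For real $z$ and $\theta$ define

$$\phi(z,\theta)=\tfrac12z^2\chi(z/|\theta|)\quad(\theta\ne0),\qquad \phi(z,0)=\tfrac12z_+^2 .$$

This function is $C^\infty$ outside the origin and positively homogeneous of degree two. It is therefore $C^1$, and its derivatives of order $i$ satisfy

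$$|\partial^i\phi(z,\theta)|\le C_i\,|(z,\theta)|^{2-i}. \tag{2}$$

The difference $\frac12z_+^2-\phi$ vanishes unless $0<z<|\theta|$. It lies between $0$ and $\theta^2/2$, and its gradient is bounded by $C|\theta|$. Put

$$\tilde E=E_0+\frac1c\sum_{j=1}^p\phi\left(s^j,R^q/c\right).$$

Then $\tilde E$ is $C^1$, and on $X$

$$0\le E-\tilde E\le CR^{2q}/c^3,\qquad |E_u-\tilde E_u|\le CR/c . \tag{3}$$

**Theorem 4**

The following holds for all sufficiently large $c$ and all $a\in P$.

i) A point $u^*\in K$ is stationary for $\tilde E$ if and only if it is a Kuhn–Tucker point. In that case $\tilde E(u^*)=f(u^*)$.

ii) An interior point $u^*$ of $K$ is a (strict) local minimum of $\tilde E$ if and only if it is a (strict) constrained local minimum. Under the conditions of lemma 2, $\tilde E(u)\ge f(u^*)+\epsilon|u-u^*|^2$ near $u^*$, for some $\epsilon>0$.

iii) Suppose that for each $a\in P$ the set $K$ contains feasible points, and that all minimizers of $f$ among them are interior to $K$. Then these are exactly the minimizers of $\tilde E$ over $K$.

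Proof: By (3) and theorem 2, $|E_u-\tilde E_u|\le\frac12|E_u|$ on $X$ for large $c$. Hence $E$ and $\tilde E$ have the same stationary points there, and i) follows from (1), (3) and theorem 2.

A local minimum $u^*$ of $\tilde E$ is stationary, so it is feasible and $\tilde E(u^*)=f(u^*)$. Since $\tilde E\le E\le f$ at feasible points, it is a constrained local minimum, and strictness is inherited.

Conversely, let $u^*$ be a constrained local minimum. By lemma 1 and theorem 3,

$$E(u)-f(u^*)\ge f(\bar u)-f(u^*)+\frac c4|e|^2\ge0$$

near $u^*$. If the left side is zero, then $e=0$, $\bar u=u$ and $f(u)=f(u^*)$. Thus strictness passes to $E$. Quadratic growth passes to $E$ because $|u-u^*|\le|\bar u-u^*|+C|e|$.

Let $\Lambda$ be a Lipschitz constant of $E_u$ near $u^*$. For $u$ near $u^*$,

$$f(u^*)\le E(u-E_u/\Lambda)\le E(u)-|E_u|^2/(2\Lambda).$$

By (3) and theorem 2, $E-\tilde E\le CR^{2q-2}|E_u|^2$, and $R\to0$ as $u\to u^*$. Hence

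$$\tilde E(u)-f(u^*)\ge\tfrac12\left(E(u)-f(u^*)\right)$$

near $u^*$. This proves ii).

For iii), let $f^*(a)$ be the constrained minimum value over $K$. By lemma 1 and i), $\min_K\tilde E\le f^*(a)$. By (1) and (3),

$$\tilde E\ge f+\frac c4|v|^2-\frac Cc\qquad\text{on }X .$$

Lemma 3, applied at an interior minimizer, shows that $f^*$ is upper semicontinuous on $P$.

Suppose that $\tilde E$ had minimizers $u_i$ on the boundary of $K$ for some $c_i\to\infty$ and $a_i\in P$. A limit point $(u,a)$ of $(u_i,a_i)$ would then be feasible and satisfy $f\le f^*(a)$, with $u$ on the boundary. This is excluded by assumption. For large $c$ all minimizers of $\tilde E$ over $K$ are therefore interior. By i) they are feasible and have $\tilde E=f\ge f^*(a)$, and iii) follows. ∎

## 4. A CHANGE OF VARIABLES.

The $j$-th term of $\tilde E$ is of class $C^r$ except where $s^j=R=0$. This section shows how one such singularity is removed. Maps act on $u$ and leave $a$ fixed, so that $t\circ T$ means $t(T(u,a),a)$. Constants may now depend on $c$.

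Let $t$ and $\rho\ge0$ be $C^r$ functions of $(u,a)$, with $\rho\to\infty$ at infinity. Put

$$d=(t^2+\rho^2)^{1/2},\qquad Z=\{d=0\},$$

and assume that $t_u\ne0$ on $Z$. The sets $\{d\le\delta\}$ are compact, and they shrink to $Z$ as $\delta\to0$. Near $Z$ let

$$\Pi=t_ut_u^T/|t_u|^2 .$$

With $\varepsilon_1,\dots,\varepsilon_n$ the unit vectors, introduce the difference quotients and Steffensen's step

$$A^i=\frac{t(u+t(u)\varepsilon_i)-t(u)}{t(u)},\qquad S(u)=u-\frac{t(u)A}{|A|^2},$$

where $S(u)=u$ if $t(u)=0$. Let $\pi$ be the $\sigma$-fold iterate of $S$, where $\sigma$ is the least integer with $2^{\sigma-1}\ge q$. Finally put

$$\beta(z)=z^{(q-1)/2}+\chi(2z-1)\left(1-z^{(q-1)/2}\right),\qquad b=\beta(d^2/\delta^2),$$

and define

$$T=\pi+b\,(u-\pi)\quad\text{if }d<\delta,\qquad T=u\quad\text{otherwise.} \tag{4}$$

Only values of $t$ and $\rho$ enter this formula.

**Theorem 5**

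For all sufficiently small $\delta>0$ the map $T$ has the following properties:

i) $T$ is of class $C^r$, it equals $u$ where $t=0$, and $(u,a)\mapsto(T,a)$ is a homeomorphism of $\mathbb R^n\times\mathbb R^{n'}$;

ii) $T_u$ is nonsingular outside $Z$, and $T_u=I-\Pi$ on $Z$;

iii) $\phi\left(t\circ T,(\rho\circ T)^q/c\right)$ is of class $C^r$.

Proof: If $Z$ is empty, then $T=u$ for small $\delta$ and there is nothing to prove. Otherwise we work in a fixed small neighbourhood of $Z$. There $\{t=0\}$ is a $C^r$ hypersurface, and each point is within $C|t|$ of a point of the hypersurface with the same $a$. The symbol $\partial^i$ denotes any derivative of order $i$ in $(u,a)$.

*The approximate projection.* We have

$$A^i=\int_0^1t_{u_i}(u+\tau t\varepsilon_i)\,d\tau .$$

Thus $A$ extends to a $C^{r-1}$ function with $A=t_u+O(t)$, and $A\neq0$. The product $tA$ is $C^r$.

Put $F(A)=A/|A|^2$. Where $t\ne0$, each of the differences

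$$\partial^r\left(tF(A)\right)-F'(A)\,t\,\partial^rA,\qquad \partial^r(tA)-t\,\partial^rA$$

contains derivatives of $A$ of order at most $r-1$ only. Hence $\partial^r(tF(A))$ extends continuously across the hypersurface. It follows that $S$ and $\pi$ are $C^r$.

On the hypersurface $S=u$ and $S_u=I-\Pi$. Since $I-\Pi$ is a projection, the same is true of $\pi$. Therefore

$$u-\pi=t\,\frac{t_u}{|t_u|^2}+O(t^2),\qquad I-\pi_u=\Pi+O(t). \tag{5}$$

Taylor's formula gives $t\circ S=O(t^2)$. Thus $(t\circ S)_u$ vanishes on the hypersurface and is $O(t)$. By iteration $t\circ S^{\sigma-1}=O(|t|^q)$, and by the chain rule

$$|t\circ\pi|+|(t\circ\pi)_u|\le C|t|^q. \tag{6}$$

Since $q\ge r$, the derivatives of $t\circ\pi$ of order less than $r$ vanish on the hypersurface. Hence

$$|\partial^i(t\circ\pi)|\le C|t|^{r-i},\qquad 0\le i\le r. \tag{7}$$

*The Jacobian.* Since $\beta(z)=1$ for $z\ge1$, the two formulas in (4) fit together, and $T$ is $C^r$. Now consider points with $d\le\delta$. Constants are here independent of $\delta$, and $o(1)$ denotes quantities which tend to zero uniformly as $\delta\to0$.

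On $[0,1]$ we have $z^{(q-1)/2}\le\beta\le1$ and $0\le z\beta'\le C\beta$. With $\gamma=2\beta'(d^2/\delta^2)/\delta^2$ this gives

$$(d/\delta)^{q-1}\le b\le1,\qquad b_u=\gamma\,(t\,t_u+\rho\,\rho_u),\qquad 0\le\gamma d^2\le Cb. \tag{8}$$

The nonnegative function $\rho$ vanishes on $Z$, so $\rho_u=o(1)$. Thus

$$t\,b_u=\gamma t^2\,t_u+b\cdot o(1). \tag{9}$$

Put $\Theta(u,\tau)=t(\pi+\tau(u-\pi))$ for $0\le\tau\le1$. By (5),

$$\Theta_\tau=t+O(t^2),\qquad \Theta_{\tau u}=t_u+O(t).$$

We have $\Theta(u,0)=t\circ\pi$ and $\Theta(u,b)=t\circ T$. Integrate in $\tau$, and use (6), (9) and the inequality $|t|^q\le\delta^{q-1}b|t|$, which follows from (8). The result is

$$t\circ T=b\,t\,(1+o(1)), \tag{10}$$

$$(t\circ T)_u=(b+\gamma t^2)\,t_u+b\cdot o(1). \tag{11}$$

Further, $T_u=\pi_u+b(I-\pi_u)+(u-\pi)b_u^T$, so (5) and (9) give

$$T_u=I-(1-b-\gamma t^2)\,\Pi+o(1). \tag{12}$$

Suppose that $d>0$, so that $b>0$, and that $T_u\xi=0$ with $|\xi|=1$. Then $\xi^T(t\circ T)_u=0$, and (11) gives $\Pi\xi=o(1)$. By (12), $T_u\xi=\xi+o(1)$, which is impossible for small $\delta$. On $Z$ we have $b=0$ and $u=\pi$, so $T_u=\pi_u=I-\Pi$. This proves ii).

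*The inverse.* For $0\le\tau\le1$, let $T^\tau$ be the map obtained by replacing $b$ with $b+\tau(1-b)$. Then $T^0=T$ and $T^1=u$. The relations (8) remain true with $\gamma$ replaced by $(1-\tau)\gamma$, and so do their consequences, uniformly in $\tau$. Every $T^\tau$ therefore preserves the sign of $t$, is the identity where $t=0$, and has a nonsingular Jacobian where $t\ne0$.

Fix $(u',a)$. If $t(u')=0$, then $u'$ is its own and only preimage. Otherwise the solutions $(u,\tau)$ of $T^\tau(u)=u'$ form a compact set on which the Jacobian is nonsingular. By the implicit function theorem, the number of solutions $u$ is finite and locally constant in $\tau$. It equals one for $\tau=1$, and hence for $\tau=0$.

Thus $(u,a)\mapsto(T,a)$ is a continuous bijection. It is the identity outside a compact set, so it is a homeomorphism. This proves i).

*The composite function.* Now fix $\delta$, allow constants to depend on it, and put

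$$U=\left(t\circ T,\ (\rho\circ T)^q/c\right).$$

By i), $U$ vanishes exactly on $Z$. Hence $\phi(U)$ is $C^r$ outside $Z$.

Near $Z$ we have $b=(d/\delta)^{q-1}$, and $|\rho\circ T-\rho|\le C_1|t|$ for some $C_1$. If $\rho\le2C_1|t|$, then (10) gives $|t\circ T|\ge d^q/C$. Otherwise $\rho\circ T\ge\rho/2\ge d/C$. In both cases

$$d^q/C\le|U|\le Cd^q. \tag{13}$$

Next we show that

$$|\partial^iU|\le Cd^{r-i},\qquad 1\le i\le r. \tag{14}$$

For the second component this holds because $\rho\circ T$ is $C^r$, $\rho\circ T\le Cd$ and $q\ge r$.

For the first component, note that $b$ is a homogeneous polynomial of degree $q-1$ in $(t,\rho)$, and that $|u-\pi|\le Cd$. By Leibniz' rule, $T-\pi=b(u-\pi)$ satisfies $|\partial^i(T-\pi)|\le Cd^{r-i}$ for $0\le i\le r$. The derivatives of $t$ of order less than $r$ are Lipschitz. The chain rule therefore gives

$$|\partial^i(t\circ T)-\partial^i(t\circ\pi)|\le Cd^{r-i}$$

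for $i<r$. For $i=r$ both terms are bounded. Together with (7) this proves (14).

For $1\le i\le r$, the derivative $\partial^i[\phi(U)]$ is a finite sum of products. Each consists of a derivative of $\phi$ of some order $l\le i$, and of $l$ derivatives of $U$ whose orders add up to $i$. By (2), (13) and (14), such a product is bounded by

$$Cd^{\,q(2-l)+rl-i}=Cd^{\,2q-(q-r)l-i}\le Cd^2 ,$$

since $q$ equals $r$ or $r+1$. The function $\phi(U)$ itself is also bounded by $Cd^2$.

Finally, $d$ is at most a constant times the distance to $Z$. Each derivative of order at most $r$, extended by zero on $Z$, is thus continuous and has derivative zero at the points of $Z$. By induction on the order, $\phi(U)$ is $C^r$. ∎

## 5. INEQUALITY CONSTRAINTS WITHOUT SLACK VARIABLES.

The constraints are now treated one at a time. A composition of $C^r$ maps is $C^r$, so a later change of variables cannot undo what an earlier one has achieved. The later maps therefore need not preserve the earlier hypersurfaces, and this is what makes a finite formula possible.

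Let $\Phi_0$ be the identity. For $j=1,\dots,p$, let $T_j$ be the map (4) formed with a radius $\delta_j$ and with

$$t=s^j\circ\Phi_{j-1},\qquad \rho=R\circ\Phi_{j-1},$$

and put $\Phi_j=\Phi_{j-1}\circ T_j$. The penalty function is

$$H=\tilde E\circ\Phi,\qquad \Phi=\Phi_p=T_1\circ\dots\circ T_p .$$

For $p=0$ it reduces to $f+\mu^Tg+\frac c2|g|^2$.

**Theorem 6**

Assume (A1)–(A3). There is a $c_0$ such that the following holds for every $c\ge c_0$, provided that $\delta_1,\dots,\delta_p$ are chosen, in this order, sufficiently small. The same choices serve for all $a\in P$.

i) $H$ and $\Phi$ are of class $C^r$ in $(w,a)$ on $\mathbb R^n\times\mathbb R^{n'}$, and $\Phi(\cdot,a)$ is a homeomorphism of $\mathbb R^n$.

In ii)–iv), let $a\in P$ and let $u^*=\Phi(w^*)$ be interior to $K$.

ii) $H_w(w^*)=0$ if and only if $u^*$ is a Kuhn–Tucker point. In that case $H(w^*)=f(u^*)$.

iii) $w^*$ is a (strict) local minimum of $H$ if and only if $u^*$ is a (strict) constrained local minimum. In particular, $H_{ww}(w^*)\ge0$ at every constrained local minimum.

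iv) If $u^*$ satisfies the conditions of lemma 2, then for some $\epsilon>0$

$$H(w)\ge H(w^*)+\epsilon\,|\Phi(w)-u^*|^2$$

near $w^*$. If in addition no constraint is weakly active at $u^*$, then $H_{ww}(w^*)>0$.

v) Under the assumption of theorem 4 iii), $\Phi$ maps the minimizers of $H$ over $\Phi^{-1}(K)$ onto the constrained minimizers over $K$.

Proof: We first show that theorem 5 is applicable at every stage. The induction hypothesis for $\Phi_j$ has two parts.

(a) $\Phi_j$ is a $C^r$ homeomorphism, and it is the identity outside a compact set of points $(w,a)$.

(b) If $\Phi_j(w)$ is a Kuhn–Tucker point in $X$, with $J$ the index set of its weakly active constraints, then the gradients of $s^i\circ\Phi_j$, $i\in J$, $i>j$, are linearly independent at $w$.

Let $j=0$. At a Kuhn–Tucker point in $X$, the Gram matrix of the gradients $h^i_u$, $i\in J$, is a principal submatrix of $M$. Its least eigenvalue is therefore bounded away from zero, uniformly on $X$. Since $s^i_u/c=h^i_u+\lambda^i_u/c$, (b) holds for large $c$. Choose $c_0$ so that this and theorem 4 hold for $c\ge c_0$.

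Assume (a) and (b) for $\Phi_{j-1}$. Then $\rho=R\circ\Phi_{j-1}$ tends to infinity at infinity. The set $Z$ of section 4, now called $Z_j$, consists of the points which $\Phi_{j-1}$ maps to Kuhn–Tucker points in $X$ with $j\in J$. By (b), $t_u\ne0$ there. Thus theorem 5 applies for small $\delta_j$, and (a) follows for $\Phi_j$.

To prove (b) for $\Phi_j$, let $\Phi_j(w)$ be a Kuhn–Tucker point in $X$, and consider two cases.

- If $j\notin J$, then $T_j(w)$, and hence $w$, lies outside $Z_j$. The Jacobian of $T_j$ is nonsingular at $w$, so independence is preserved.
- If $j\in J$, then $w=T_j(w)\in Z_j$, and the Jacobian is $I-\Pi$. Its null space is spanned by the gradient of $s^j\circ\Phi_{j-1}$. This vector and the gradients of $s^i\circ\Phi_{j-1}$, $i\in J$, $i>j$, are independent. The images of the latter under $I-\Pi$ are therefore independent.

This completes the induction. Now

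$$H=E_0\circ\Phi+\frac1c\sum_{j=1}^p\phi\left(s^j\circ\Phi_j,\ (R\circ\Phi_j)^q/c\right)\circ T_{j+1}\circ\dots\circ T_p .$$

Every term is $C^r$ by theorem 5 iii). This proves i).

By theorem 5, $\Phi_w(w)$ is singular if and only if $T_{j+1}\circ\dots\circ T_p(w)\in Z_j$ for some $j$. This happens if and only if $\Phi(w)$ is a Kuhn–Tucker point in $X$ with a weakly active constraint. We have

$$H_w=\Phi_w^T\,\tilde E_u(\Phi).$$

If $u^*$ is a Kuhn–Tucker point, the second factor vanishes. If it is not, the second factor is nonzero by theorem 4 and the first is nonsingular. This proves ii).

Since $\Phi$ is a homeomorphism, iii), v) and the inequality in iv) follow from theorem 4. If no constraint is weakly active, $\Phi_w(w^*)$ is nonsingular. The inequality then gives quadratic growth in $|w-w^*|$, and $H_{ww}(w^*)>0$. ∎

It remains to count the evaluations. Let $k$ be the largest number of weakly active constraints at a Kuhn–Tucker point in $X$, with $k=0$ if there is no such point. By (A2), $k\le n-m$ whenever $X$ contains a feasible point.

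**Theorem 7**

If the $\delta_j$ are chosen successively small enough, then $H(w)$ and $\Phi(w)$ are obtained from the values and first derivatives of $f,g,h$ at no more than

$$\left(\sigma(n+1)+1\right)^k$$

points. For $r=2$ and $r=3$ the bound is $(3n+4)^k$. If $k=0$, then $\Phi$ is the identity.

Proof: Call the computation of $\Phi_j(x)$, together with the data at that point, a call of level $j$ at $x$. It begins with a call of level $j-1$ at $x$, which gives $d$. If $d\ge\delta_j$, nothing more is needed. Otherwise we say that the call branches. The $\sigma$ Steffensen steps and the final call at $T_j(x)$ then bring the number of calls of level $j-1$ to at most $\sigma(n+1)+1$.

The sets $Y_j=\{s^j=R=0\}$ are compact, and no $k+1$ of them have a common point. Hence there is an $\epsilon>0$ such that no point is within $\epsilon$ of $k+1$ of them. Take $\delta_j$ so small that

- a call of level $j$ at $x$ makes calls of level $j-1$ only within $\epsilon/(p+1)$ of $x$;
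- it branches only if $\Phi_{j-1}(x)$ is within $\epsilon/(p+1)$ of $Y_j$.

This is possible because the Steffensen steps have length $O(\delta_j)$ and $\{d\le\delta_j\}$ shrinks to $Z_j$.

All points occurring in the computation of $\Phi(w)$ are then within $p\epsilon/(p+1)$ of $w$. Level $j$ can thus branch only if $(w,a)$ is within $\epsilon$ of $Y_j$, and this holds for at most $k$ levels. ∎

## 6. EXAMPLES AND NUMERICAL CONSIDERATIONS.

The first example shows why a change of variables is needed. Minimize

$$f=\tfrac12(u-a)^2\qquad\text{subject to}\qquad -u\le0 .$$

The solution is $u=a_+$, and the optimal value is $f^*(a)=\frac12\min(a,0)^2$.

Suppose that a $C^2$ function $\hat H(u,a)$ were stationary at $u=a_+$, with the value $f^*(a)$, for all small $a$. For $a\le0$ we would have $\hat H_u(0,a)=0$ and $\hat H(0,a)=a^2/2$. Hence $\hat H_{ua}=0$ and $\hat H_{aa}=1$ at the origin. For $a\ge0$ we would have $\hat H(a,a)=\hat H_u(a,a)=0$, and thus $\hat H_a(a,a)=0$. This gives $\hat H_{ua}+\hat H_{aa}=0$ at the origin, a contradiction. So theorem 6 is false if $\Phi$ is required to be the identity.

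The function $H$ escapes this argument because its minimizer $w(a)$ is not Lipschitz in $a$. Take $K=P=[-1,1]$. At the solution, $R=0$ and $|s|$ is of the order $|a|$. By (13), $d$ is then of the order $|a|^{1/q}$ at $(w(a),a)$. Since $|w(a)-a_+|\le Cd$ and $d\le C(|w(a)|+|a|)$, the same is true of $|w(a)|$.

The example also shows that strict complementarity cannot be removed from the last statement of theorem 6 iv), whatever variables are used. Let $\hat H(w,a)$ be $C^2$, and let it have stationary points $w(a)$, continuous at $a=0$, with the values $f^*(a)$. If $\hat H_{ww}(w(0),0)$ were nonsingular, $w(a)$ would be $C^1$ by the implicit function theorem. Then $df^*/da=\hat H_a(w(a),a)$ would be $C^1$, which it is not.

The second example concerns (A2). Minimize $u$ subject to $a-u\le0$ and $-a-u\le0$. The Mangasarian–Fromovitz condition holds, and the optimal value is $|a|$. If $\hat H(w_0,0)=0$ and $\hat H(w_0,a)\ge|a|$ for small $a$, then $\hat H$ is not differentiable in $a$. Thus (A2) cannot be weakened to that condition in theorem 6.

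Finally, consider the three-variable test problem of [1], whose constraints are

$$|u|^2\le48,\qquad |u_1|\le4.5,\qquad |u_2|\le4.5,\qquad |u_3|\le5 .$$

Since $2\cdot4.5^2+5^2>48$, at most two bounds are active at a feasible point. Since $4.5^2+5^2<48$, the gradient of the first constraint, when it is active, is independent of those of the active bounds. This gives (A2). The function $|v|^2$ is convex and has minimum zero, which gives (A3) for every compact set. Theorem 6 therefore applies to every $C^{r+1}$ objective, and it yields a function of three variables where [1] uses ten.

The change of variables has no effect near a Kuhn–Tucker point in $X$ at which $|s^j|>\delta_j$ for all $j$. There $\Phi$ is the identity and $H=E$. A strictly complementary solution thus keeps the Hessian of the usual penalty function once the radii are small enough.

Some questions remain. The thresholds for $c$ and the $\delta_j$ have been shown to exist, but no rule for computing them is given. The order $r$ is arbitrary but finite. It is not known whether the bound of theorem 7 can be made polynomial in $k$. No numerical experiments have been carried out.
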